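# Belief, inner measure, and subtraction: a short proof of the Fagin–Halpern theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fagin and Halpern proved that, over a finite set of primitive propositions, Dempster–Shafer belief functions and inner measures give the same functions on formulas. We give a short, self-contained proof of their theorem, with no restriction on the set of states. The harder direction is usually obtained from the fact that a belief function on a finite set has a nonnegative mass function. Our proof of this direction does not use that fact, Möbius inversion, or the inclusion–exclusion rule. We choose a minimal definable event with positive belief, subtract that belief, and repeat. Each belief-function inequality for the remainder is just an inequality for the original function, applied to one more set.

## 1. Introduction

An agent may have some reason to believe a statement and no reason at all to believe its negation. There are two well-known ways to model such an agent. One is to give up additivity and use a *belief function* (Shafer 1976). The other is to keep a probability measure, allow some events to be nonmeasurable, and evaluate events by their *inner measure*.

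Fagin and Halpern (1991) showed that the two models have the same expressive power, if we compare them on the formulas built from a finite set of primitive propositions. This is what allowed them to transfer a complete axiomatization and a decision procedure from probability to belief.

It is fairly easy to see that an inner measure is a belief function. The work lies in the converse, where we are given only a family of inequalities and must produce a probability space. The original proof first passes to a finite set of states. It then quotes Shafer's theorem that a belief function on a finite set is a sum of nonnegative masses, and finally turns the masses into a probability space. Most of the difficulty is in the quoted theorem. Its usual proofs solve a linear system for the masses, and then use an identity for alternating sums to show that the solution is nonnegative.

We avoid this step. If $B$ is a minimal event with positive belief, then none of that belief can be attributed to a smaller event. We may therefore represent it by a single indivisible copy of $B$. What remains to be represented is

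$$A\mapsto \mathrm{Bel}(A)-\mathrm{Bel}(A\cap B).$$

Apart from normalization, this is again a belief function, and it is positive on fewer events. Induction does the rest. The subtraction goes back to Choquet (1954), and the resulting decomposition appears in Machida (2011), where it is justified by Möbius inversion. Our point is that it can be justified directly from the axioms, and that it then proves the theorem by itself.

Section 2 contains the definitions we need from probability theory. In Sect. 3, we prove both directions of the theorem. In Sect. 4, we compare the argument with earlier ones and say what it owes to them. We conclude in Sect. 5.

## 2. Probability structures

Let $\mathcal X$ be a $\sigma$-algebra of subsets of a set $S$, and let $\mu:\mathcal X\to[0,\infty)$ be countably additive. The members of $\mathcal X$ are called *measurable*. The *inner measure* of an arbitrary set $A\subseteq S$ is

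$$\mu_*(A)=\sup\{\mu(X): X\in\mathcal X,\ X\subseteq A\}.$$

The supremum is attained: take the union of a sequence of measurable subsets of $A$ whose measures approach it.

As in Fagin and Halpern (1991), we fix a finite set $\Phi$ of primitive propositions. *Formulas* are built from $\Phi$ and *true* using $\wedge$ and $\neg$.

A *measure structure* is a tuple $M=(S,\mathcal X,\mu,\pi)$, where $S$, $\mathcal X$, and $\mu$ are as above, and $\pi$ gives each state $s\in S$ a truth assignment $\pi(s)$ on $\Phi$. Different states may have the same assignment. We write $\varphi^M$ for the set of states at which $\varphi$ is true, and define the *weight* of $\varphi$ by

$$W_M(\varphi)=\mu_*(\varphi^M).$$

The structure is *finite* if $S$ is finite. It is a *probability structure* if $\mu(S)=1$, that is, if $W_M(\mathit{true})=1$. We allow other total measures only so that we need not renormalize during the induction.

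## 3. Belief functions and inner measures

Given sets $A_1,\dots,A_k$ with $k\ge1$, write $[k]=\{1,\dots,k\}$ and put

$$A_I=\bigcap_{i\in I}A_i\quad(\emptyset\ne I\subseteq[k]),\qquad\qquad A_\emptyset=A_1\cup\dots\cup A_k .$$

A *belief function* on $S$ is a function $f:2^S\to[0,1]$ satisfying the following conditions:

**B1.** $f(\emptyset)=0$.

**B2.** $f(S)=1$.

**B3.** $\displaystyle\sum_{I\subseteq[k]}(-1)^{|I|}f(A_I)\ge0$ for all $k\geq 1$ and all $A_1,\dots,A_k$.

Moving the terms with $I\neq\emptyset$ to the right-hand side gives the customary form of B3, as a lower bound on $f(A_1\cup\dots\cup A_k)$.

A *DS structure* is a tuple $D=(S,\mathrm{Bel},\pi)$, where $S$ is a possibly infinite set, $\mathrm{Bel}$ is a belief function on $S$, and $\pi$ is as before. We write $\varphi^D$ for the set of states at which $\varphi$ is true, and put $W_D(\varphi)=\mathrm{Bel}(\varphi^D)$. Two structures are *equivalent* if they give every formula the same weight.

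We begin with the easy direction. It is not used in proving the converse.

**Proposition 3.1**

*The inner measure induced by a probability measure is a belief function.*

*Proof*

B1 and B2 are immediate. For B3, fix $A_1,\dots,A_k$. For each nonempty $I\subseteq[k]$, choose a measurable $C_I\subseteq A_I$ with $\mu(C_I)=\mu_*(A_I)$. Let $E_i=\bigcup_{I\ni i}C_I$, which is a measurable subset of $A_i$.

For nonempty $I$ we have $C_I\subseteq E_I\subseteq A_I$, so $\mu(E_I)=\mu_*(A_I)$. Also $E_\emptyset\subseteq A_\emptyset$, so $\mu(E_\emptyset)\le\mu_*(A_\emptyset)$. Hence

$$\sum_{I\subseteq[k]}(-1)^{|I|}\mu_*(A_I)\ \ge\ \sum_{I\subseteq[k]}(-1)^{|I|}\mu(E_I)\ =\ 0,$$

where the equality is the inclusion–exclusion rule for $\mu$. ∎

**Corollary 3.2**

*Every probability structure is equivalent to some DS structure.*

*Proof*

Replace $(S,\mathcal X,\mu,\pi)$ by $(S,\mu_*,\pi)$. ∎

The main result is the converse.

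**Theorem 3.3** (Fagin and Halpern 1991)

*Every DS structure over the finite set $\Phi$, whether its set of states is finite or infinite, is equivalent to a finite probability structure.*

We need one lemma. Let $\mathcal A$ be an algebra of subsets of $S$. Call $f:\mathcal A\to[0,\infty)$ an *unnormalized belief function* if it satisfies B1 and satisfies B3 for sets in $\mathcal A$.

**Lemma 3.4**

*If $f$ is an unnormalized belief function on $\mathcal A$ and $B\in\mathcal A$, then*

$$g(A)=f(A)-f(A\cap B)$$

*is also an unnormalized belief function on $\mathcal A$.*

*Proof*

Clearly $g(\emptyset)=0$. Applying B3 to the disjoint sets $A\cap B$ and $A\setminus B$ gives $g(A)\ge f(A\setminus B)\ge0$.

Given $A_1,\dots,A_k\in\mathcal A$, append the set $A_{k+1}=A_\emptyset\cap B$. This leaves the union $A_\emptyset$ unchanged, and $A_{I\cup\{k+1\}}=A_I\cap B$ for every $I\subseteq[k]$. So B3 for $f$ and $A_1,\dots,A_{k+1}$ reads

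$$\sum_{I\subseteq[k]}(-1)^{|I|}\bigl(f(A_I)-f(A_I\cap B)\bigr)\ge0 .$$

This is B3 for $g$ and $A_1,\dots,A_k$. ∎

*Proof of theorem 3.3*

Let $D=(S,\mathrm{Bel},\pi)$, and let $\mathcal A$ be the algebra of all sets $\varphi^D$. It is finite, since there are only finitely many truth assignments. We show that for every unnormalized belief function $f$ on $\mathcal A$, there is a finite measure structure $M$ with

$$W_M(\varphi)=f(\varphi^D)\quad\text{for all }\varphi .$$

Taking $f$ to be the restriction of $\mathrm{Bel}$ to $\mathcal A$ proves the theorem, since then $W_M(\mathit{true})=\mathrm{Bel}(S)=1$.

We use induction on the number of sets on which $f$ is positive. If there are none, any finite structure with the zero measure will do. Otherwise, choose $B\in\mathcal A$ minimal under inclusion with $f(B)>0$. By B1, $B$ is nonempty. By minimality,

$$f(A\cap B)=\begin{cases}f(B)&\text{if }B\subseteq A,\\ 0&\text{otherwise.}\end{cases}\tag{1}$$

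Let $g$ be as in lemma 3.4. Since $g\le f$ and $g(B)=0$, the induction hypothesis applies to $g$. Let $N$ be the structure it provides.

Form $M$ by adding to $N$ a nonempty finite set $X$ of new states, one for each truth assignment that occurs in $B$. The measurable sets of $M$ are $Y$ and $Y\cup X$, where $Y$ is measurable in $N$. Each $Y$ keeps its measure, and adjoining $X$ increases the measure by $f(B)$.

Now $X\subseteq\varphi^M$ iff $B\subseteq\varphi^D$. So the new states add $f(B)$ to the weight of $\varphi$ if $B\subseteq\varphi^D$, and add nothing otherwise. By (1),

$$W_M(\varphi)=W_N(\varphi)+f(\varphi^D\cap B)=g(\varphi^D)+f(\varphi^D\cap B)=f(\varphi^D).\qquad∎$$

**Example 3.5**

Exactly one of Alice, Bob, and Carol has the office key. Let $S=\{a,b,c\}$, and suppose the language distinguishes the three states. The first row below lists an agent's positive beliefs. Each later row is the remainder after one more subtraction, and the entry for the minimal set chosen is in bold.

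| | $\{a\}$ | $\{a,b\}$ | $\{a,c\}$ | $\{b,c\}$ | $S$ |
|---|---|---|---|---|---|
| Bel | **0.2** | 0.5 | 0.2 | 0.5 | 1 |
| First remainder | 0 | **0.3** | 0 | 0.5 | 0.8 |
| Second remainder | 0 | 0 | 0 | **0.5** | 0.5 |

The third remainder is zero. We obtain disjoint copies of $\{a\}$, $\{a,b\}$, and $\{b,c\}$, with probabilities 0.2, 0.3, and 0.5. The statement "Alice or Carol has the key" holds throughout the first copy only, so its inner measure is 0.2, as required. ∎

We remark that if $\Phi$ is infinite, the theorem applies to each finite $\Phi'\subseteq\Phi$, and gives agreement on all formulas over $\Phi'$. This is the form in which Fagin and Halpern use it for infinite languages. Their version of the theorem for sets (their corollary 3.6) also follows.

**Corollary 3.6**

*If $\mathrm{Bel}$ is a belief function on a finite set $S$, then there are a finite probability space $(T,\mathcal X,\mu)$ and a surjection $h:T\to S$ with $\mathrm{Bel}(A)=\mu_*(h^{-1}(A))$ for all $A\subseteq S$.*

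*Proof*

For each $s\in S$, take a primitive proposition $p_s$ that is true at $s$ only. This defines a DS structure $D=(S,\mathrm{Bel},\pi)$. Construct $M$ as above, using $S$ itself, with $\pi$ and the zero measure, in the base case. Let $(T,\mathcal X,\mu)$ be its probability space.

Each $t\in T$ carries the assignment $\pi(s)$ for exactly one $s\in S$; put $h(t)=s$. Our choice of base case makes $h$ surjective. Given $A\subseteq S$, let $\varphi$ be the disjunction of the $p_s$ with $s\in A$. Then $\varphi^D=A$ and $\varphi^M=h^{-1}(A)$, and the result follows. ∎

## 4. Related work

Fagin and Halpern (1991) prove theorem 3.3 in three stages. They first construct an equivalent DS structure on a finite set, checking B3 for it (their proposition 3.4). They next quote from Shafer (1976) the existence of a nonnegative mass function $m$ with

$$\mathrm{Bel}(A)=\sum_{B\subseteq A}m(B)\tag{2}$$

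(their proposition 3.5). Finally, they take disjoint copies of the sets $B$ and give each copy probability $m(B)$. Frittella et al. (2020, theorem 2.2) recast the last stage algebraically and extend it to formal concepts, again taking the mass function as given.

The use of disjoint, indivisible copies in our proof is Fagin and Halpern's idea. We dispense with their first stage by restricting $\mathrm{Bel}$ to the definable sets, where B3 needs no checking. The existence result in their second stage becomes a consequence rather than an input: in the setting of corollary 3.6, the sets chosen during the induction and the amounts subtracted at them give (2). Our proof of proposition 3.1 follows theirs, except that choosing measurable subsets for all the intersections at once avoids a calculation with null sets.

A fair comparison must include the cost of proving (2). Shafer defines

$$m(A)=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\mathrm{Bel}(B),$$

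obtains (2) by Möbius inversion, and deduces $m\geq0$ from the axioms. Machida (2011, corollary 2.5) proves the corresponding result for finite lattices, using the cross-cut formula for the Möbius function.

The shortest earlier proof we know is the one given by Baslingker and Dan (2023, proposition 7), also for finite lattices. Specialized to sets, it defines $m$ recursively so that (2) holds. It then applies inclusion–exclusion to these numbers, whose signs are not yet known, in order to identify each $m(A)$ with an alternating sum of beliefs. The axioms show that this sum is nonnegative. To reach theorem 3.3, one must still build the probability structure.

That argument is already short, and our gain over it is mainly in what the proof requires. We solve no linear system, and so never have to recover the sign of a solution. Each probability we assign is a value $f(B)$ that was chosen for being positive. Nor do we need inclusion–exclusion, or any other cancellation in an alternating sum. In lemma 3.4, the inequality to be proved and the inequality assumed agree term by term.

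The ingredients of our argument have appeared before. The difference $f(A)-f(A\cap B)$ is basic to Choquet's (1954) theory of capacities. When complete monotonicity is defined through iterated differences, as it is there, closure under this operation is immediate. Lemma 3.4 is the counterpart of that familiar fact for B3. Splitting $f$ into $f(\,\cdot\cap B)$ and the remainder is also the idea behind Choquet's identification of the extreme completely monotone functions. From it one obtains an integral representation by the Krein–Milman theorem; Shafer (1979) applies that representation to belief functions. In our setting, choosing $B$ minimal takes the place of the convexity argument.

The closest precedent is the proof of corollary 3.17 in Machida (2011). Machida takes successive differences along a linear extension of a finite lattice, and observes that each piece removed has the form (1). There, the representation theorem has already been proved, closure under differences is deduced from a theorem on Möbius inversion (his theorem 2.4), and the aim is to identify the decomposition with the one given by the Möbius inverse. We therefore make no claim to the decomposition itself. Our contribution is to reverse the order of the argument, so that subtraction yields the probability structure directly from B1–B3.

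## 5. Conclusions

For a finite set of primitive propositions, the representation of belief by inner measure rests on two observations. The belief committed to an event can be subtracted without violating B1 or B3. If the event is minimal among the definable events with positive belief, the part subtracted is the inner measure of a single indivisible block. Finiteness of $\Phi$ ensures that a minimal event exists and that the process stops. With infinitely many primitive propositions there may be no minimal event, and the argument given here applies only to each finite part of the language.
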